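\documentclass[11pt]{article}
\usepackage[letterpaper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mprob}{\mathbb{P}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\thetahat}{\widehat{\theta}}
\newcommand{\thetainit}{\theta_{\mathrm{init}}}
\newcommand{\En}{\widetilde{\E}_n}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Solve}{Solve}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
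\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Robust Newton's method beyond the $\sqrt{\epsilon}$ barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust version of Newton's method is developed for generalized linear models whose covariates have an unknown distribution with three bounded moments. Under Huber's $\epsilon$-contamination model in dimension $p$, the method runs in polynomial time, converges quadratically after a damped phase, and has error
$O(\min\{\sqrt{\epsilon},\,\epsilon p^{1/4}\}+\sqrt{p/n})$
with probability $1-e^{-\sqrt p}$. This improves the $O(p\sqrt{\epsilon\log p})$ bound of Ioannou, Pydi, and Loh. For $\epsilon\ll p^{-1/2}$, it also improves the $\sqrt\epsilon$ rate of filtering methods, the $\epsilon\sqrt p$ rate of bounded-influence estimators, and the published rates obtained by certifying higher moments of a general design. The gain comes from a final Newton step which is required to agree with bounded-influence estimates of the parameter along the observed covariate vectors. More generally, a contamination term $\epsilon(p/k)^{1/4}$ is attained in time $n^{O(k)}$, even against an adaptive adversary. A lower bound for low-degree polynomial tests matches the exponent $1/4$ and the whole tradeoff in $k$, already for logistic regression with sub-Gaussian covariates.
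\end{abstract}

%%%%%

\section{Introduction}

A basic way to judge a robust estimator is to ask how far a small fraction of outliers can move it~\cite{huber,hampel}. In Huber's model, the observations are drawn from $(1-\epsilon)P+\epsilon Q$, where $P$ follows a parametric model with parameter $\theta^*\in\real^p$ and nothing is known about $Q$. For regression, an error of order $\epsilon$ is unavoidable, and estimators which examine all directions in $\real^p$ attain it~\cite{chen,gao}. Such estimators are not known to be computable in polynomial time. When the covariates have an unknown, possibly heavy-tailed distribution, the two standard efficient approaches give larger errors: bounding the influence of each observation gives order $\epsilon\sqrt p$, and spectral filtering gives order $\sqrt\epsilon$.

Ioannou, Pydi, and Loh~\cite{ipl} proposed to run Newton's method with robust estimates of the gradient and the Hessian. They showed that the iterates converge quadratically to a ball around $\theta^*$. For generalized linear models (GLMs) with eight bounded covariate moments, their Theorem~3 gives this ball a radius of $O(p\sqrt{\epsilon\log p})$. The factor $p$ is the cost of estimating the whole Hessian, and they ask whether a different use of second-order information could do better.

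In this paper, we show that second-order information can be used to go below both $\sqrt\epsilon$ and $\epsilon\sqrt p$. Assuming three moments, $\epsilon$ below a constant, and $n\succsim p+\log(1/\delta)$, our polynomial-time estimator satisfies
\begin{equation}
\label{EqnMain}
\|\thetahat-\theta^*\|_2\le C\left(\min\left\{\sqrt\epsilon,\ \epsilon\Big(p^{1/4}+\sqrt{\log(1/\delta)}\Big)\right\}+\sqrt{\frac{p+\log(1/\delta)}{n}}\right)
\end{equation}
with probability at least $1-\delta$ (Theorem~\ref{ThmHuber}). We also prove that the exponent $1/4$ is the limit for low-degree polynomial methods among guarantees that are linear in $\epsilon$, even if the sampling term is inflated by any fixed power of $p$ (Corollary~\ref{CorLower}).

The method rests on three observations. First, Newton systems can be solved to accuracy $\sqrt\epsilon$ without an accurate Hessian, by clipping the Hessian-vector product. This gives quadratic convergence to a pilot estimate with error $\sqrt\epsilon$. Second, for any given unit vector $a$, one more Newton system yields an estimate of $a^T\theta^*$ in which the error of the pilot and the error of the system multiply, leaving $O(\epsilon)$. Third, only $n$ directions need to be examined. The bias caused by the outliers is essentially $\epsilon$ times a convex combination of the vectors $\pm x_i$, which we may assume to have length $O(\sqrt p)$. An error vector of this form whose component along every $x_i$ is $O(\epsilon)$ has squared length $O(\epsilon^2\sqrt p)$.

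\subsection{Related Work}

Robust gradient descent~\cite{prasad} and SEVER~\cite{sever} place a multivariate outlier-removal routine inside an optimization algorithm. Later work obtained dimension-free errors of order $\sqrt\epsilon$ with fast algorithms, for linear regression and regularized GLMs~\cite{cat,jlst,abcs}. Efficient estimators with smaller error typically use more information about the design, such as a known covariance~\cite{pjl}, Gaussianity~\cite{dks19}, or sum-of-squares certificates for its moments~\cite{bp}. Diakonikolas, Kong, and Stewart~\cite{dks19} and Adil et al.~\cite{abcs} give statistical query evidence that, for fixed $\epsilon$ and unknown covariance, improving on $\sqrt\epsilon$ requires nearly $p^2$ samples.

The closest result for general designs is due to Hopkins and Tiegel~\cite{ht}, who certify any bounded moment of even order $q$ up to a factor $p^{1/4-1/(2q)}$. With $p^{O(q)}$ samples, they obtain error $p^{1/4-1/(2q)}\epsilon^{1-2/q}$ for linear regression and $p^{1/4-1/(2q)}\epsilon^{1-1/q}$ for mean estimation. The smaller of these equals
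\[
(\sqrt\epsilon)^{2/q}\,(\epsilon p^{1/4})^{1-2/q},
\]
so it is never below $\min\{\sqrt\epsilon,\epsilon p^{1/4}\}$. With three moments, we reach the limit of this expression as $q\to\infty$. Their regression result allows arbitrary noise and conditioning, whereas we use a conditionally unbiased score and, like~\cite{ipl}, treat the conditioning as a constant. The use of data points as proxy directions appears in their work and in that of Guth, Maldague, and Urschel~\cite{gmu}.

Several of our ingredients are classical. Conditionally unbiased bounded-influence estimators for GLMs are due to K\"unsch, Stefanski, and Carroll~\cite{ksc}. See~\cite{myz} for the growth of the bias of bounded-influence regression with $p$, \cite{my} for projection estimators which avoid this growth, and~\cite{sy} for robust one-step Newton estimators. Filtering the covariates before minimizing a Lipschitz loss follows Pensia, Jog, and Loh~\cite{pjl}. Our directional estimates are a bounded form of debiasing~\cite{zz,jm}. The convex hull argument is related to the projection mechanism of Nikolov, Talwar, and Zhang~\cite{ntz} in differential privacy, and its extension to $k>1$ uses Maurey's empirical method~\cite{pisier}. The lower bound uses hidden-direction moment matching~\cite{dks17,dks19} and the low-degree framework~\cite{hopkins,kwb}. To our knowledge, the rate $\epsilon p^{1/4}$, its tradeoff with running time, and the matching lower bound are new.

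\subsection{Outline}

Section~\ref{SecBackground} describes the model. Section~\ref{SecMain} gives the algorithm, two deterministic theorems about it, and the estimates needed to apply them. Section~\ref{SecApps} contains the error bounds for GLMs, and Section~\ref{SecLower} the lower bound. Open questions are collected in Section~\ref{SecDiscussion}. All proofs are in the appendices.

\subsection{Notation}

We write $\ball$ for the closed Euclidean unit ball and $t_+=\max\{t,0\}$. Let $\clip_\tau(t)=\max\{-\tau,\min\{t,\tau\}\}$ and $\clip=\clip_1$, and let $\rho(t)=\int_0^t\clip(s)\,ds$ be the Huber function. Primes on $\psi(u,y)$ denote derivatives in $u$. Unless stated otherwise, $c$, $C$, and the constants in $O(\cdot)$ and $\succsim$ are positive, may change between occurrences, and depend only on the parameters $(m,K)$ of Assumption~\ref{AssScore}.

%%%%%

\section{Background}
\label{SecBackground}

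Let $z=(x,y)\in\real^p\times\real$ have distribution $P$. We consider losses of the form
\[
\cL(\theta,z)=\int_0^{x^T\theta}\psi(u,y)\,du,
\]
where the score $\psi$ is known. Write $\psi^*=\psi(x^T\theta^*,y)$ and $h^*=\psi'(x^T\theta^*,y)$.

\begin{assumption}
\label{AssScore}
There are constants $0<m\le1\le K$ such that:
\begin{enumerate}
\item[(i)] $|\psi|\le1$, $0\le\psi'\le1$, and $|\psi''|\le1$ everywhere;
\item[(ii)] $\E[\psi^*\mid x]=0$;
\item[(iii)] $\E|v^Tx|^3\le K^3$ and $\E[h^*(v^Tx)^2]\ge m$ for all unit vectors $v$.
\end{enumerate}
\end{assumption}

Thus $\theta^*$ minimizes the population risk, and curvature is required only at $\theta^*$. Neither the distribution of $x$ nor its covariance is known.

\subsection{Examples}
\label{SecExamples}

\paragraph{Linear regression:} Suppose $y-x^T\theta^*$ is symmetric given $x$, and lies in $[-1,1]$ with conditional probability at least $1/2$. If $x$ has bounded third moments and $\E[xx^T]\succ0$, then $\psi(u,y)=\tanh(u-y)$ satisfies Assumption~\ref{AssScore} with $m=\min\{1,\lambda_{\min}(\E[xx^T])/5\}$. The noise may be heteroscedastic and need not have any moments.

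\paragraph{Generalized linear models:} Suppose that, given $x$, the response has distribution $P_{x^T\theta^*}$, where
\begin{equation}
\label{EqnGLM}
P_u(dy)=\exp\left(\frac{yu-\Phi(u)}{c(\sigma)}\right)\nu(dy),\qquad u\in\real,
\end{equation}
is a known exponential family. We construct a suitable score in Section~\ref{SecApps}. For logistic regression, it is the usual likelihood score.

\subsection{Contamination Models}

It is convenient to take the sample size to be $2n$, with halves $\{z_i\}_{i=1}^n$ and $\{z_i'\}_{i=1}^n$. Under \emph{i.i.d.\ contamination}, the observations are drawn independently from a distribution within total variation distance $\epsilon$ of $P$. This includes Huber's model and, for $\epsilon=0$, the heavy-tailed model. Under \emph{adversarial contamination}, an adversary inspects $2n$ independent draws from $P$ and replaces at most $2\epsilon n$ of them. For a failure probability $\delta\in(0,1/2]$, we set
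\[
\beta:=\frac{p+\log(1/\delta)}{n},\qquad \alpha:=\epsilon+\beta .
\]
The algorithm is given $(\epsilon,\delta,m,K)$.

%%%%%

\section{Robust Newton's Method}
\label{SecMain}

The algorithm has tuning parameters $\Lambda\ge1$ and $\zeta,\xi,\eta>0$, which are chosen in Section~\ref{SecRobustEst}. Define the constants
\[
R:=K\Big(\frac{2K^2}{m}\Big)^{3/2},\quad m_1:=\frac{m^2}{8K^3},\quad \mu:=\frac{m_1^2}{4},\quad L:=\frac{3K^3}{\mu},\quad r:=\min\Big\{\frac{m_1}{6\Lambda},\frac1{4L}\Big\},\quad \lambda:=\frac{\mu r}{2},
\]
and the tolerances $\omega:=8\zeta/\mu$ and $S:=\zeta^2+\Lambda\omega^2/2$.

We first replace every covariate vector of norm greater than $R\sqrt p$ by zero. \emph{Throughout the analysis of the algorithm, $x_i$, $x_i'$, and $x$ denote covariates after this truncation}, and $\E$ refers to the clean, truncated distribution. We then find weights $w\in[0,1]^n$ with
\begin{equation}
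\label{EqnWeights}
\frac1n\sum_{i=1}^n(1-w_i)\le\Lambda\alpha,\qquad \frac1n\sum_{i=1}^nw_ix_ix_i^T\preceq\Lambda I .
\end{equation}
Write $\E_w[f]=\frac1n\sum_iw_if(z_i)$. The gradient estimate and the clipped Hessian-vector product are
\[
g(\theta):=\E_w[\psi(x^T\theta,y)\,x],\qquad H_\theta(d):=\E_w[\psi'(x^T\theta,y)\clip(x^Td)\,x].
\]
The map $H_\theta$ is the gradient of a convex function, so we solve the Newton system $H_\theta(d)=b$ through
\begin{equation}
\label{EqnSolve}
\Solve(\theta,b):=\argmin_{\|d\|_2\le r}\left\{\E_w[\psi'(x^T\theta,y)\rho(x^Td)]-b^Td\right\}.
\end{equation}

After $T$ Newton steps, we estimate $a^T(\theta^*-\theta_T)$ from the second half of the sample, for each $a$ in a list $\cA$ of unit vectors:
\begin{equation}
\label{EqnF}
u_a:=\Solve(\theta_T,\lambda a),\qquad F(a):=-\frac1{\lambda n}\sum_{i=1}^n\clip(u_a^Tx_i')\,\psi(\theta_T^Tx_i',y_i').
\end{equation}
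Let $\cK:=\conv\{\pm x_1,\dots,\pm x_n\}$, and let $\bar H:=\E_w[\psi'(x^T\theta_T,y)xx^T]$ be the unclipped Hessian. The final step is any $d$ satisfying the convex constraints
\begin{equation}
\label{EqnFinal}
\|d\|_2\le\omega,\qquad g(\theta_T)+\bar Hd\in\xi\ball+S\cK,\qquad \max_{a\in\cA}|a^Td-F(a)|\le\eta .
\end{equation}
The middle constraint is the Newton equation, relaxed by a ball for the sampling noise and by a multiple of $\cK$ for the outliers. Our main choice of list is $\cA_k$, which consists of the normalizations of all nonzero sums $\pm x_{i_1}\pm\dots\pm x_{i_k}$, with repetitions allowed. It has at most $(2n)^k$ elements.

\begin{algorithm}[h]
\caption{Robust Newton's Method with Directional Correction}
\label{AlgMain}
\begin{algorithmic}[1]
\Require Samples $\{z_i\}_{i=1}^n$ and $\{z_i'\}_{i=1}^n$, Initial guess $\thetainit$, Parameters $(\Lambda,\zeta,\xi,\eta)$, Choice of list $\cA$
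\State Truncate the covariates and find weights satisfying~\eqref{EqnWeights}
\State Set $\theta=\thetainit$
\While{$\|g(\theta)\|_2>\lambda$} \Comment{damped phase}
\State Update $\theta=\theta-g(\theta)/\Lambda$
\EndWhile
\State Set $\theta_0=\theta$ and $T=\lceil\log_2\log_2(2r/\omega)\rceil$
\For{$t=0$ to $T-1$} \Comment{pure Newton phase}
\State Update $\theta_{t+1}=\theta_t+\Solve(\theta_t,-g(\theta_t))$
\EndFor
\State Compute $F(a)$ for all $a\in\cA$, and find $d$ satisfying~\eqref{EqnFinal} \Comment{corrected step}
\State \Return $\thetahat=\theta_T+d$
\end{algorithmic}
\end{algorithm}

\subsection{General Analysis}

The results of this subsection are deterministic. They use the following conditions, none of which asks for an accurate estimate of the Hessian matrix.

\begin{definition}
\label{DefRegular}
The weighted sample is \emph{regular} if, for all $u\in\real^p$ and all unit vectors $v$:
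\begin{enumerate}
\item[(R1)] $\max_i\|x_i\|_2\le R\sqrt p$ and $\E_w[xx^T]\preceq\Lambda I$;
\item[(R2)] $\E_w[h^*|v^Tx|]\ge m_1$;
\item[(R3)] $\E_w[\min\{(u^Tx)^2,1\}\,|v^Tx|]\le K^3\|u\|_2^2+\zeta$;
\item[(R4)] $\|H_{\theta^*}(u)-\E[h^*\clip(u^Tx)x]\|_2\le\zeta$;
\item[(R5)] $\|g(\theta^*)\|_2\le\zeta$ and $g(\theta^*)\in\xi\ball+\zeta^2\cK$.
\end{enumerate}
\end{definition}

The first theorem plays the role of Theorems~1 and~2 in~\cite{ipl}.

\begin{theorem}
\label{ThmNewton}
Suppose the weighted sample is regular and $\omega\le r$. Then the damped phase ends after at most $2\Lambda^{3/2}(\|\thetainit-\theta^*\|_2+r)/\lambda^2$ steps, and the Newton iterates satisfy
\[
\|\theta_t-\theta^*\|_2\le\max\left\{2r\left(\frac12\right)^{2^t},\ \omega\right\},\qquad t\ge0.
\]
In particular, $\|\theta_T-\theta^*\|_2\le\omega$.
\end{theorem}

The second theorem converts accuracy along the list into Euclidean accuracy. Both theorems are proved in Appendix~\ref{AppOpt}.

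\begin{theorem}
\label{ThmCorrect}
In the setting of Theorem~\ref{ThmNewton}, suppose also that
\begin{equation}
\label{EqnDirectional}
\max_{a\in\cA}|F(a)-a^T(\theta^*-\theta_T)|\le\eta .
\end{equation}
Then the system~\eqref{EqnFinal} is feasible, and every solution gives
\begin{equation}
\label{EqnBasic}
\|\thetahat-\theta^*\|_2\le2\omega,\qquad \max_{a\in\cA}|a^T(\thetahat-\theta^*)|\le2\eta .
\end{equation}
If $\cA=\cA_k$, then in addition, for a constant $C$ depending only on $(m,K,\Lambda)$,
\begin{equation}
\label{EqnCorrect}
\|\thetahat-\theta^*\|_2\le C\left(\xi+\eta+\zeta\sqrt\eta\,\Big(\frac pk\Big)^{1/4}\right).
\end{equation}
\end{theorem}

\subsection{Robust Estimation of Gradients and Hessian-Vector Products}
\label{SecRobustEst}

The next two propositions, proved in Appendix~\ref{AppAux}, verify the hypotheses of these theorems.

\begin{proposition}
\label{PropRegular}
Under Assumption~\ref{AssScore}, there are constants $\Lambda,A,c$ such that the following holds in either contamination model. If $\alpha\le c$, then with probability at least $1-\delta/2$, the system~\eqref{EqnWeights} is feasible, and every solution is regular with $\zeta=A\sqrt\alpha$ and $\xi=A\sqrt\beta$.
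\end{proposition}

We use these values of $(\Lambda,\zeta,\xi)$ from now on, and decrease $c$ so that $\omega\le r$.

\begin{proposition}
\label{PropDirectional}
In the setting of Proposition~\ref{PropRegular}, there is a constant $A'$ such that, with probability at least $1-\delta$, both the conclusion of that proposition and inequality~\eqref{EqnDirectional} hold, in each of the following cases:
\begin{enumerate}
\item[(a)] The contamination is i.i.d., the list $\cA$ is computed from $\{z_i\}_{i=1}^n$ and has at most $N$ elements, and $\eta=A'\big(\alpha+\sqrt{\log(N/\delta)/n}\big)$.
\item[(b)] The contamination is of either type, the list is arbitrary, and $\eta=A'(\epsilon+\sqrt\beta)$.
\end{enumerate}
\end{proposition}

\begin{remark}
\label{RemComputation}
We count arithmetic operations and evaluations of $\psi$ and $\psi'$. The system~\eqref{EqnWeights} is a semidefinite program, and~\eqref{EqnFinal} is a second-order cone program of size polynomial in $n+|\cA|$. By Lemma~\ref{LemCurvature} below, the objective in~\eqref{EqnSolve} is $\mu$-strongly convex on $r\ball$, and it is $\Lambda$-smooth. Projected gradient descent therefore solves it to accuracy $1/n$ in $O(np\log n)$ operations. We write the proofs for exact solutions. Errors of size $1/n\le\alpha$ in~\eqref{EqnSolve}, or a doubling of the tolerances in~\eqref{EqnWeights} and~\eqref{EqnFinal}, affect only the constants. The total cost is thus polynomial in $n+|\cA|$, plus $O(np\|\thetainit-\theta^*\|_2)$ for the damped phase. The running times stated below omit this last term.
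\end{remark}

%%%%%

\section{Application to GLMs}
\label{SecApps}

For the model~\eqref{EqnGLM}, we impose the following conditions.

\begin{assumption}
\label{AssGLM}
We have $\|\Phi''\|_\infty\le\overline M$ and $\E[\Phi''(x^T\theta^*)xx^T]\succeq m_0I$ for some $m_0>0$. Moreover, $\E|v^Tx|^3\le K^3$ for all unit vectors $v$.
\end{assumption}

These conditions follow from the hypotheses of Theorems~3 and~4 in~\cite{ipl}, which also include eighth moments, a bound on $\Phi'''$, and strong convexity away from $\theta^*$. Since the likelihood score may be unbounded, we use the probability-scale residual of Shepherd, Li, and Liu~\cite{sll}, up to sign and scale. The next result is proved in Appendix~\ref{AppGLM}.

\begin{proposition}
\label{PropGLM}
Let $Y_u\sim P_u$, and define
\[
\psi(u,y):=\frac{\mprob(Y_u>y)-\mprob(Y_u<y)}{\max\{1,\,2\overline M/c(\sigma)\}} .
\]
Under Assumption~\ref{AssGLM}, this score satisfies Assumption~\ref{AssScore} with a constant $m$ depending only on $(m_0,K,\overline M,c(\sigma))$.
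\end{proposition}

\subsection{Huber Contamination}

Put $q:=\sqrt p+\log(1/\delta)$. If $\log n\le q$, we use the list $\cA=\cA_1$ of normalized covariates. If $\log n>q$, the sample is so large that a search over blocks of coordinates is affordable. We then partition the coordinates into $\lceil p/\ell\rceil$ blocks of size at most $\ell:=\min\{p,\lceil q\rceil\}$, and let $\cA$ consist of the normalizations of all nonzero integer vectors of norm at most $3\sqrt\ell$ supported on one block. This second case serves only to avoid a term $\epsilon\sqrt{\log n}$.

The following is our main result. Its proof is in Appendix~\ref{AppHuber}.

\begin{theorem}
\label{ThmHuber}
Suppose $P$ is a GLM satisfying Assumption~\ref{AssGLM} or, more generally, that Assumption~\ref{AssScore} holds. Let the sample be subject to i.i.d.\ contamination, for instance from Huber's model, with $\epsilon\le c$ and $n\ge C(p+\log(1/\delta))$. Run Algorithm~\ref{AlgMain} with the list above and with $\eta$ as in Proposition~\ref{PropDirectional}(a). With probability at least $1-\delta$, it takes $O(1+\|\thetainit-\theta^*\|_2)$ damped steps and $O(\log\log(1/\alpha))$ Newton steps, runs in time polynomial in $n$, and returns $\thetahat$ with
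\[
\|\thetahat-\theta^*\|_2\le C\left(\min\left\{\sqrt\epsilon,\ \epsilon\Big(p^{1/4}+\sqrt{\log(1/\delta)}\Big)\right\}+\sqrt{\frac{p+\log(1/\delta)}{n}}\right).
\]
\end{theorem}

\begin{remark}
Theorem~3 of~\cite{ipl} has error $O(p\sqrt{\epsilon\log p})$, and the Hessian term in its hypothesis requires $\epsilon=O(1/(p^2\log p))$. If the coordinates of $x$ are 4-wise independent, its error becomes $O(\sqrt{\epsilon\log p})$. Theorem~\ref{ThmHuber} keeps the doubly logarithmic number of Newton steps and allows constant $\epsilon$. For $\delta\ge e^{-\sqrt p}$, its contamination term is $o(\sqrt\epsilon)$ whenever $\epsilon=o(p^{-1/2})$. At $\epsilon=p^{-2}$, for example, filtering gives $p^{-1}$, bounded influence gives $p^{-3/2}$, and Theorem~\ref{ThmHuber} gives $p^{-7/4}$. Unlike the likelihood score used in~\cite{ipl}, the score in Proposition~\ref{PropGLM} involves the dispersion $c(\sigma)$. For the Gaussian linear model, the first example in Section~\ref{SecExamples} shows that an upper bound on it suffices.
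\end{remark}

\subsection{Heavy Tails and Adversarial Contamination}

Taking $\epsilon=0$ in Theorem~\ref{ThmHuber} gives the sub-Gaussian rate $\sqrt{(p+\log(1/\delta))/n}$ in the heavy-tailed model, in place of the rate $\sqrt{p^2/n}$ in Theorem~4 of~\cite{ipl}. The next theorem, also proved in Appendix~\ref{AppHuber}, allows an adaptive adversary and shows how longer lists reduce the error.

\begin{theorem}
\label{ThmAdv}
Let $P$, $\epsilon$, and $n$ be as in Theorem~\ref{ThmHuber}, let the contamination be of either type, and let $1\le k\le p$. Run Algorithm~\ref{AlgMain} with $\cA=\cA_k$ and with $\eta$ as in Proposition~\ref{PropDirectional}(b). With probability at least $1-\delta$, it runs in time $n^{O(k)}$, obeys the same bounds on the number of steps, and returns $\thetahat$ with
\[
\|\thetahat-\theta^*\|_2\le C\min\left\{\sqrt\epsilon+\sqrt\beta,\ \Big(\frac pk\Big)^{1/4}\big(\epsilon+\sqrt\beta\big)\right\}.
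\]
In particular, the error is $O(\min\{\sqrt\epsilon,\epsilon(p/k)^{1/4}\})$ once $n\ge(p+\log(1/\delta))/\epsilon^2$.
\end{theorem}

For $k=p$, this is the rate $\epsilon+\sqrt\beta$, which is known to be minimax for linear regression~\cite{gao}.

%%%%%

\section{A Matching Low-Degree Lower Bound}
\label{SecLower}

We now ask whether the factor $(p/k)^{1/4}$ can be reduced. In the low-degree framework~\cite{hopkins,kwb}, polynomials of degree $D$ in the data serve as a model for algorithms with running time roughly $n^D$, up to logarithmic factors in the exponent. For two distributions $\mprob_0$ and $\mprob_1$ of the sample, define
\[
\mathrm{Adv}_D:=\sup\left\{|\E_1f-\E_0f|:\ f\text{ a polynomial},\ \deg f\le D,\ \Var_0(f)\le1\right\}.
\]
If $\mathrm{Adv}_D\to0$, no polynomial of degree $D$ separates the two distributions. This is commonly taken as evidence of computational hardness. It is not a proof of hardness for all algorithms.

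Let $\mprob_0$ be the law of $n$ uncontaminated observations from the logistic model with $x\sim N(0,I_p)$ and $\theta^*=0$. The following results are proved in Appendix~\ref{AppLower}.

\begin{theorem}
\label{ThmLower}
For each integer $J\ge1$, there are constants $c,C$ depending only on $J$ with the following property. Let $\tau\ge1$ and $0<\epsilon\le c\tau^{-J}$. For each unit vector $v$, there are distributions $P^v$ and $Q^v$ such that:
\begin{enumerate}
\item[(a)] $P^v$ is a logistic model with parameter $\theta^*=c\epsilon\tau v$, whose covariate density lies between $1/2$ and $3/2$ times the $N(0,I_p)$ density. It satisfies Assumption~\ref{AssGLM} with universal constants.
\item[(b)] Let $\mprob_1$ be the law of $n$ i.i.d.\ observations from $(1-\epsilon)P^v+\epsilon Q^v$, where $v$ is first drawn uniformly from $\{\pm p^{-1/2}\}^p$. If $\kappa:=16\tau^2\sqrt{D/p}\le1/2$, then
\[
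\mathrm{Adv}_D^2\le\exp\left(Cn\epsilon^2\kappa^{J+1}\right)-1 .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{CorLower}
Fix $0\le s<1$, $0\le a<(1-s)/4$, and $b\ge1$. There exist $s'>s$ and a sequence of testing problems as above, with $n$ and $1/\epsilon$ polynomial in $p$, such that as $p\to\infty$:
\begin{enumerate}
\item[(a)] Any estimator with error $O(\epsilon p^a+p^b/\sqrt n)$ with probability $0.9$, uniformly over Huber contaminations of these logistic models, distinguishes $\mprob_0$ from $\mprob_1$ with probability $0.9$.
\item[(b)] $\mathrm{Adv}_D\to0$ for $D=\lfloor p^{s'}\rfloor$.
\end{enumerate}
\end{corollary}

The case $s=0$ matches the exponent $1/4$ in Theorem~\ref{ThmHuber}. For general $s$, the corollary matches Theorem~\ref{ThmAdv} with $k=\lceil p^s\rceil$.

\begin{remark}
\label{RemRange}
The corollary concerns guarantees that hold for all small $\epsilon$; its hard instances have smaller and smaller $\epsilon$ as $a$ approaches $1/4$. At any given level $\epsilon\le p^{-2}$, Theorem~\ref{ThmLower} rules out the rate $\epsilon p^a+\sqrt{p/n}$, in the same sense, for $a<2/9$. Indeed, take $J=9$, $n=\lceil p^{1-2a}/\epsilon^2\rceil$, and $\tau=p^{a'}$ with $a'$ slightly above $a$. Then $n\epsilon^2\kappa^{10}=O(p^{20a'-2a-4}D^5)$, which tends to zero when $D$ is a small power of $p$.
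\end{remark}

%%%%%

\section{Discussion}
\label{SecDiscussion}

We have shown that Newton's method can improve the statistical accuracy of robust estimation. Solving one Newton system for each observed covariate vector reduces the coefficient of $\epsilon$ from $\sqrt p$ to $p^{1/4}$. For this coefficient, three moments already give the best exponent that low-degree methods allow for sub-Gaussian designs.

Several questions remain. Our bound does not improve on $\sqrt\epsilon$ when $\epsilon\ge p^{-1/2}$, and the lower bound does not determine the best efficient rate at every triple $(\epsilon,p,n)$. We do not know whether the term $\epsilon\sqrt{\log(1/\delta)}$ in~\eqref{EqnMain}, or the factor $(p/k)^{1/4}$ on the sampling term in Theorem~\ref{ThmAdv}, is necessary. We have not optimized the dependence on $(m,K)$. Finally, although the number of Newton steps is small, the corrected step makes our method slower than nearly linear-time first-order methods~\cite{jlst}. It would be useful to attain the same error with far fewer Newton systems.

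%%%%%

\appendix

\section{Proofs of Optimization-Theoretic Results}
\label{AppOpt}

By (R1) and the Cauchy--Schwarz inequality, for all $u,v\in\real^p$,
\begin{equation}
\label{EqnCS}
\E_w|v^Tx|\le\sqrt\Lambda\,\|v\|_2,\qquad \E_w\big[|u^Tx|\,|v^Tx|\big]\le\Lambda\|u\|_2\|v\|_2 .
\end{equation}

\begin{lemma}
\label{LemCurvature}
Suppose (R1) and (R2) hold, and $\|\theta-\theta^*\|_2\le r$. Then $\mu I\preceq\E_w[\psi'(x^T\theta,y)xx^T]\preceq\Lambda I$, and the objective in~\eqref{EqnSolve} is $\mu$-strongly convex on $r\ball$. For all $b\in\real^p$ and $d'\in r\ball$,
\begin{equation}
\label{EqnStable}
\|\Solve(\theta,b)-d'\|_2\le\frac1\mu\|b-H_\theta(d')\|_2 .
\end{equation}
\end{lemma}

\begin{proof}
Fix $d,d'\in r\ball$, and let $\chi:=\psi'(x^T\theta,y)\,1\{|x^Td|\le1,\ |x^Td'|\le1\}\in[0,1]$. We have
\[
\chi\ge h^*-|x^T(\theta-\theta^*)|-|x^Td|-|x^Td'|.
\]
This follows from $|\psi''|\le1$ if the indicator is one, and from $h^*\le1$ otherwise. For a unit vector $v$, (R2) and~\eqref{EqnCS} give $\E_w[\chi|v^Tx|]\ge m_1-3\Lambda r\ge m_1/2$. Since $\E_w[\chi]\le1$, the Cauchy--Schwarz inequality gives $\E_w[\chi(v^Tx)^2]\ge\mu$.

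Taking $d=d'=0$ proves the lower bound on the Hessian, and the upper bound follows from (R1). Since $\clip$ is nondecreasing and $\psi'\ge0$, we also have
\[
\langle H_\theta(d)-H_\theta(d'),d-d'\rangle\ge\E_w\big[\chi\,(x^T(d-d'))^2\big]\ge\mu\|d-d'\|_2^2,
\]
which is the claimed strong convexity. For $d=\Solve(\theta,b)$, optimality gives $\langle H_\theta(d)-b,d-d'\rangle\le0$. Hence $\mu\|d-d'\|_2^2\le\langle b-H_\theta(d'),d-d'\rangle$, and~\eqref{EqnStable} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{ThmNewton}}

The function $f(\theta):=\E_w[\cL(\theta,z)]$ has gradient $g$, and is convex, $\Lambda$-smooth, and $\sqrt\Lambda$-Lipschitz. For a unit vector $v$ and $s\ge0$, Lemma~\ref{LemCurvature}, convexity, and (R5) give
\[
v^Tg(\theta^*+sv)\ge\mu\min\{s,r\}-\zeta .
\]
The assumption $\omega\le r$ says that $\zeta\le\mu r/8$, so the right-hand side exceeds $\lambda$ for $s\ge r$. It follows that $f$ attains its minimum within distance $r$ of $\theta^*$, and that $\|g(\theta)\|_2\le\lambda$ implies $\|\theta-\theta^*\|_2<r$. Each damped step reduces $f$ by at least $\lambda^2/(2\Lambda)$, while
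\[
f(\thetainit)-\min f\le\sqrt\Lambda\,(\|\thetainit-\theta^*\|_2+r).
\]
This bounds the number of damped steps and proves the claim for $t=0$.

Now let $e_t:=\|\theta_t-\theta^*\|_2$ satisfy the claimed bound, so that $e_t\le r$, and put $d^*:=\theta^*-\theta_t$. For all real $u$ and $s$,
\[
|\psi(u,y)+\psi'(u,y)\clip(s)-\psi(u+s,y)|\le3\min\{s^2,1\},
\]
by Taylor's theorem if $|s|\le1$, and by boundedness otherwise. We apply this with $u=x^T\theta_t$ and $s=x^Td^*$. By (R3) and (R5),
\[
\|g(\theta_t)+H_{\theta_t}(d^*)\|_2\le\|g(\theta^*)\|_2+3(K^3e_t^2+\zeta)\le3K^3e_t^2+4\zeta .
\]
Inequality~\eqref{EqnStable} with $b=-g(\theta_t)$ and $d'=d^*$ then yields
\[
e_{t+1}\le Le_t^2+\frac\omega2\le\max\{2Le_t^2,\omega\}.
\]
Recall that $4Lr\le1$. If $e_t\le\omega$, then $2Le_t^2\le\omega$. If $e_t\le2r\,2^{-2^t}$, then $2Le_t^2\le2r\,2^{-2^{t+1}}$. This completes the induction. \qed

\subsection{Proof of Theorem~\ref{ThmCorrect}}

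We first check that $d^*:=\theta^*-\theta_T$ is feasible. The first and third constraints in~\eqref{EqnFinal} hold by Theorem~\ref{ThmNewton} and~\eqref{EqnDirectional}. By Taylor's theorem,
\[
g(\theta_T)+\bar Hd^*=g(\theta^*)+\frac1n\sum_{i=1}^nw_is_ix_i,\qquad\text{where } |s_i|\le\frac12(x_i^Td^*)^2 .
\]
Since $\frac1n\sum_iw_i|s_i|\le\Lambda\omega^2/2$, the last sum lies in $(\Lambda\omega^2/2)\cK$. Together with (R5), this gives the second constraint.

Let $d$ be any solution, and let $e:=d-d^*=\thetahat-\theta^*$. Comparing the constraints for $d$ and $d^*$ gives~\eqref{EqnBasic}. Since $\ball$ and $\cK$ are symmetric and convex, it also gives
\[
\bar He=b+b',\qquad b\in2S\cK,\qquad\|b'\|_2\le2\xi .
\]
In particular, $\|b\|_2\le\Lambda\|e\|_2+2\xi$.

Suppose $\cA=\cA_k$. There is a random vector $X$ taking values in $\{\pm x_i\}_{i=1}^n$ with $b=2S\,\E X$. Let $Y:=\frac{2S}{k}\sum_{j=1}^kX_j$ for independent copies $X_j$ of $X$. Then $\E Y=b$, and by (R1),
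\[
\E\|Y\|_2\le\|b\|_2+\big(\E\|Y-b\|_2^2\big)^{1/2}\le\|b\|_2+2SR\sqrt{p/k}.
\]
Every value of $Y$ is zero or a multiple of an element of $\cA_k$, so $|Y^Te|\le2\eta\|Y\|_2$ by~\eqref{EqnBasic}. Using Lemma~\ref{LemCurvature}, we conclude that
\[
\mu\|e\|_2^2\le e^T\bar He=\E[Y^Te]+e^Tb'\le2\eta\left(\Lambda\|e\|_2+2\xi+2SR\sqrt{p/k}\right)+2\xi\|e\|_2 .
\]
Solving this quadratic inequality, and using $S\le C\zeta^2$ and $\sqrt{\eta\xi}\le\eta+\xi$, gives~\eqref{EqnCorrect}. \qed

%%%%%

\section{Proofs of Auxiliary Results}
\label{AppAux}

\subsection{Preliminary Bounds}

\paragraph{Truncation.} Before truncation, $\E\|x\|_2^2\le K^2p$, so $\mprob(\|x\|_2>R\sqrt p)\le K^2/R^2$. By H\"older's inequality, truncation reduces $\E[h^*(v^Tx)^2]$ by at most $K^2(K/R)^{2/3}=m/2$ for a unit vector $v$. It preserves the moment bound. After truncation, therefore,
\[
\frac m2\le\E[h^*(v^Tx)^2]\le\big(\E[h^*|v^Tx|]\big)^{1/2}K^{3/2},
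\]
so that
\begin{equation}
\label{EqnPopL1}
\E[h^*|v^Tx|]\ge2m_1 .
\end{equation}
Truncation depends only on $x$, so Assumption~\ref{AssScore}(ii) also gives
\begin{equation}
\label{EqnUnbiased}
\E[\phi(x)\psi^*]=0\qquad\text{for every bounded function $\phi$ with $\phi(0)=0$.}
\end{equation}

\paragraph{Comparison with a clean sample.} In both models, the observed sample differs from a clean i.i.d.\ sample in at most $C\alpha n$ places, with probability at least $1-\delta/10$. For i.i.d.\ contamination, this follows from a maximal coupling and Bernstein's inequality. Let $\En$ denote the average over the first half of the clean sample. On this event, for every $w\in[0,1]^n$ and every bounded $f$,
\begin{equation}
\label{EqnCompare}
|\E_w[f]-\En[f]|\le\left(C\alpha+\frac1n\sum_{i=1}^n(1-w_i)\right)\|f\|_\infty .
\end{equation}

\paragraph{Empirical processes.} Let $Z:=\sup_f|\En[f]-\E[f]|$, where $f$ ranges over a class with $|f|\le B$ and $\E[f^2]\le\sigma^2$. Talagrand's inequality in Bousquet's form~\cite[Chapter~12]{blm} implies that, with probability at least $1-\delta/10$,
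\begin{equation}
\label{EqnBousquet}
Z\le2\E Z+C(\sigma\sqrt\beta+B\beta).
\end{equation}
For the indicators of a class of sets of VC dimension at most $V$, each of probability at most $\sigma^2\le1$, the local maximal inequality for VC classes~\cite[Corollary~5.1]{cck} gives
\begin{equation}
\label{EqnVC}
\E Z\le C\left(\sigma\sqrt{\frac{V\log(e/\sigma)}{n}}+\frac{V\log(e/\sigma)}{n}\right).
\end{equation}
Finally, suppose $\phi(z,t)$ is $G$-Lipschitz in $t$, with $\phi(z,0)=0$ and $|\phi|\le B$. For the class $\{\phi(z,v^Tx):v\in\ball\}$, symmetrization and contraction~\cite[Chapter~11]{blm} give $\E Z\le4GK\sqrt{p/n}$, and we may take $\sigma=GK$. Thus, with probability at least $1-\delta/10$,
\begin{equation}
\label{EqnLip}
\sup_{v\in\ball}\big|\En[\phi(z,v^Tx)]-\E[\phi(z,v^Tx)]\big|\le C(G\sqrt\beta+B\beta).
\end{equation}

\subsection{Proof of Proposition~\ref{PropRegular}}

We use the event~\eqref{EqnCompare}, three applications of~\eqref{EqnLip}, and one of~\eqref{EqnBousquet}. None of these events depends on $w$, and together they have probability at least $1-\delta/2$.

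\paragraph{Step 1: Existence of weights.} We use a minimax and Gaussian rounding argument familiar from robust mean estimation~\cite{dl,dkp}. Apply~\eqref{EqnLip} to $\min\{t^2,1/\alpha\}$, for which $G=2/\sqrt\alpha$ and $B=1/\alpha$. With~\eqref{EqnCompare} for $w\equiv1$, this gives a constant $C_0\ge1$ such that
\[
\frac1n\sum_{i=1}^n\min\{(v^Tx_i)^2,1/\alpha\}\le C_0\max\{1,\|v\|_2^2\},
\]
first for $v\in\ball$, and then for all $v$ by rescaling. Let $M\succeq0$ have trace one, and draw $v\sim N(0,M)$. For each $i$, we have $(v^Tx_i)^2\ge x_i^TMx_i$ with probability at least $1/4$. Averaging over $v$ gives
\[
\frac1n\sum_{i=1}^n\min\{x_i^TMx_i,1/\alpha\}\le8C_0=:\Lambda .
\]
Consequently, the weights $w_i=1\{x_i^TMx_i\le1/\alpha\}$ belong to the compact convex set
\[
W:=\Big\{w\in[0,1]^n:\ \frac1n\sum_i(1-w_i)\le\Lambda\alpha\Big\}
\]
and satisfy $\E_w[x^TMx]\le\Lambda$. The last expression is bilinear in $(w,M)$. By the minimax theorem, a single $w\in W$ satisfies this bound for all $M$, which is~\eqref{EqnWeights}.

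From now on, $w$ is any solution of~\eqref{EqnWeights}. Then (R1) holds, and the right-hand side of~\eqref{EqnCompare} is at most $C\alpha\|f\|_\infty$.

\paragraph{Step 2: Tails.} Let $\tau_1:=\alpha^{-1/3}$ and $\tau_2:=\alpha^{-1/2}$. For $v\in\ball$, we have $\E(|v^Tx|-\tau_1)_+\le K^3/\tau_1^2\le C\sqrt\alpha$. Applying~\eqref{EqnLip} and~\eqref{EqnCompare} to $\phi(t):=\min\{(|t|-\tau_1)_+,\tau_2\}$ gives $\E_w[\phi(v^Tx)]\le C\sqrt\alpha$, uniformly in $v$. Hence
\[
\E_w\big[1\{|v^Tx|>\tau_1+\tau_2\}\big]\le\frac{C\sqrt\alpha}{\tau_2}=C\alpha .
\]
By (R1) and the Cauchy--Schwarz inequality,
\begin{equation}
\label{EqnTail}
\E_w(|v^Tx|-\tau_1)_+\le\E_w[\phi(v^Tx)]+\E_w\big[|v^Tx|\,1\{|v^Tx|>\tau_1+\tau_2\}\big]\le C\sqrt\alpha .
\end{equation}

\paragraph{Step 3: A uniform bound for products.} Let $\cF$ consist of the $[0,1]$-valued functions
\[
h^*,\qquad(\pm\psi^*)_+,\qquad\min\{(u^Tx)^2,1\},\qquad h^*\clip(u^Tx)_+\qquad(u\in\real^p).
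\]
We claim that
\begin{equation}
\label{EqnProduct}
\sup_{f\in\cF,\,v\in\ball}\big|\E_w[f\cdot(v^Tx)_+]-\E[f\cdot(v^Tx)_+]\big|\le C\sqrt\alpha .
\end{equation}
By Step~2, we may replace $(v^Tx)_+$ by $\min\{(v^Tx)_+,\tau_1\}$ in both terms. Since $\alpha\tau_1\le\sqrt\alpha$, we may then replace $\E_w$ by $\En$, using~\eqref{EqnCompare}. Now write
\[
f\cdot\min\{(v^Tx)_+,\tau_1\}=\int_0^1\!\!\int_0^{\tau_1}1\{f>s,\ v^Tx>t\}\,dt\,ds .
\]
Fix $s\in(0,1)$ and $t>0$. The set $\{f>s\}$ is one of three fixed sets, or has the form $\{|u^Tx|>\sqrt s\}$ or $\{h^*>s\}\cap\{u^T(h^*x)>s\}$. The sets in the integrand are therefore built from a bounded number of fixed sets and halfspaces in $x$ or $h^*x$. They form a class of VC dimension $O(p)$, and each has probability at most $\sigma_t^2:=\min\{1,K^3/t^3\}$. Moving the supremum inside the integral and applying~\eqref{EqnVC}, we bound the expected supremum by
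\[
C\int_0^{\tau_1}\left(\sigma_t\sqrt{\beta\log(e/\sigma_t)}+\beta\log(e/\sigma_t)\right)dt\le C\left(\sqrt\beta+\alpha^{2/3}\log(e/\alpha)\right)\le C\sqrt\alpha .
\]
Inequality~\eqref{EqnBousquet} with $\sigma=K$ and $B=\tau_1$ proves the claim.

We now split $v^Tx$, $\clip(u^Tx)$, and $\psi^*$ into positive and negative parts and apply~\eqref{EqnProduct}. With~\eqref{EqnPopL1}, it gives (R2) when $\alpha\le c$. With H\"older's inequality $\E[(u^Tx)^2|v^Tx|]\le K^3\|u\|_2^2$, it gives (R3). It gives (R4) directly. Since $\E[\psi^*x]=0$ by~\eqref{EqnUnbiased}, it also gives $\|g(\theta^*)\|_2\le C\sqrt\alpha$.

\paragraph{Step 4: Decomposition of the gradient.} Let $\tau:=\sqrt\beta/\alpha$, and apply~\eqref{EqnLip} to $\psi^*\clip_\tau(t)$. The corresponding population means vanish by~\eqref{EqnUnbiased}. For every $v\in\ball$ with $\max_i|v^Tx_i|\le\tau$, inequality~\eqref{EqnCompare} then gives
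\[
v^Tg(\theta^*)=\E_w[\psi^*\clip_\tau(v^Tx)]\le C(\sqrt\beta+\tau\alpha)\le C\sqrt\beta .
\]
By homogeneity, for all $v\in\real^p$,
\[
v^Tg(\theta^*)\le C\sqrt\beta\,\|v\|_2+C\alpha\max_i|v^Tx_i| .
\]
The right-hand side is the support function of the compact convex set $C\sqrt\beta\,\ball+C\alpha\cK$, so $g(\theta^*)$ belongs to this set. Choosing $A$ large enough completes (R3)--(R5). \qed

\subsection{Proof of Proposition~\ref{PropDirectional}}

We work on the event of Proposition~\ref{PropRegular}, on which $d^*:=\theta^*-\theta_T$ satisfies $\|d^*\|_2\le\omega\le r$. Fix a unit vector $a$. Inequality~\eqref{EqnStable} with $d'=0$ gives $\|u_a\|_2\le\lambda/\mu=r/2$. Thus $u_a$ is an interior minimizer, and $H_{\theta_T}(u_a)=\lambda a$. By $|\psi''|\le1$ and~\eqref{EqnCS}, we have $\|H_{\theta_T}(u_a)-H_{\theta^*}(u_a)\|_2\le\Lambda\omega$. Hence (R4) gives
\[
\big\|\E[h^*\clip(u_a^Tx)x]-\lambda a\big\|_2\le\zeta+\Lambda\omega .
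\]
Here and below, $\E$ integrates over a fresh clean observation. Next,
\[
|\psi(x^T\theta_T,y)-\psi^*+h^*x^Td^*|\le\frac12(x^Td^*)^2 .
\]
We multiply by $\clip(u_a^Tx)$ and take expectations. The term involving $\psi^*$ vanishes by~\eqref{EqnUnbiased}, leaving
\begin{equation}
\label{EqnBias}
\big|\E[\clip(u_a^Tx)\psi(x^T\theta_T,y)]+\lambda a^Td^*\big|\le(\zeta+\Lambda\omega)\omega+\frac{K^2\omega^2}2\le C\alpha .
\end{equation}
It remains to compare this expectation with the average in~\eqref{EqnF}, whose summands lie in $[-1,1]$.

In case (a), condition on $\{z_i\}_{i=1}^n$. This fixes $\theta_T$, the list, and all the $u_a$. The summands are then i.i.d., and their mean is within $2\epsilon$ of the expectation in~\eqref{EqnBias}. By Hoeffding's inequality and a union bound, all the averages are within $\sqrt{2\log(4N/\delta)/n}$ of their means, with probability at least $1-\delta/2$. This proves (a).

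In case (b), consider the products $f_1f_2$, where $f_1=\clip(u^Tx)$ and $f_2=\psi(x^T\theta^*+v^Tx,y)$ for $u,v\in\ball$. By contraction, each of the two classes of factors has Rademacher average at most $C\sqrt{p/n}$. The same holds for the products, since $4f_1f_2=(f_1+f_2)^2-(f_1-f_2)^2$ and the square is Lipschitz on $[-2,2]$. By symmetrization and the bounded differences inequality, the averages over the clean second half are uniformly within $C\sqrt\beta$ of their expectations, with probability at least $1-\delta/2$. Contamination changes each average by at most $C\alpha$. Since $\alpha+\sqrt\beta\le\epsilon+2\sqrt\beta$, this proves (b). \qed

\subsection{Proof of Proposition~\ref{PropGLM}}
\label{AppGLM}

Here the covariates are not truncated. Write $s:=c(\sigma)$, $\psi_0(u,y):=\E\sign(Y_u-y)$, and $V_u:=Y_u-\Phi'(u)$. Then $\E V_u=0$ and $\E V_u^2=s\Phi''(u)$. Moreover,
\[
\log\E e^{tV_u}=\frac{\Phi(u+st)-\Phi(u)}{s}-t\Phi'(u)\le\frac{s\overline Mt^2}2,
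\]
so $\E V_u^4$ is at most a universal multiple of $(s\overline M)^2$. Differentiating the density~\eqref{EqnGLM} under the integral gives
\[
\psi_0'(u,y)=\frac1s\E[\sign(Y_u-y)V_u],\qquad
\psi_0''(u,y)=\E\left[\sign(Y_u-y)\left(\frac{V_u^2}{s^2}-\frac{\Phi''(u)}s\right)\right].
\]
The first expectation is the covariance of two nondecreasing functions of $Y_u$, so it is nonnegative. Thus $0\le\psi_0'\le(\overline M/s)^{1/2}$ and $|\psi_0''|\le2\overline M/s$, which proves (i).

Let $Y_u'$ be an independent copy of $Y_u$, and let $W_u:=Y_u-Y_u'$. By symmetry, $\E\psi_0(u,Y_u')=\E\sign(W_u)=0$, which proves (ii). Exchanging the two copies also shows that
\[
\E\psi_0'(u,Y_u')=\frac{\E|W_u|}{2s}\ge\frac{(\E W_u^2)^{3/2}}{2s\,(\E W_u^4)^{1/2}}\ge c'\,\Phi''(u)^{3/2},
\]
where we used H\"older's inequality, and $c'>0$ depends only on $(s,\overline M)$. For a unit vector $v$, another application of H\"older's inequality gives
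\[
m_0\le\E[\Phi''(x^T\theta^*)(v^Tx)^2]\le\big(\E[\Phi''(x^T\theta^*)^{3/2}(v^Tx)^2]\big)^{2/3}K^{2/3}.
\]
Hence $\E[\psi_0'(x^T\theta^*,y)(v^Tx)^2]\ge c'm_0^{3/2}/K$, which proves (iii). \qed

%%%%%

\section{Proofs about Huber and Adversarial Contamination}
\label{AppHuber}

\subsection{Proof of Theorem~\ref{ThmHuber}}

By Proposition~\ref{PropGLM}, we may work under Assumption~\ref{AssScore}. We first bound the size of the list. If $\log n\le q$, take $N=2n$. Otherwise, a volume comparison shows that a ball of radius $3\sqrt\ell$ in $\real^\ell$ contains $e^{O(\ell)}$ integer points. They can be enumerated coordinate by coordinate, and we may take $N=pe^{C\ell}$. In both cases, $N\le n^C$ and $\log(N/\delta)\le Cq$. Therefore
\[
\eta\le C\big(\alpha+\sqrt{q/n}\big),\qquad\text{where } q/n\le\beta .
\]
By Proposition~\ref{PropDirectional}(a), the hypotheses of Theorems~\ref{ThmNewton} and~\ref{ThmCorrect} hold with probability at least $1-\delta$. Theorem~\ref{ThmNewton} and Remark~\ref{RemComputation} give the number of steps and the running time. Let $e:=\thetahat-\theta^*$. We claim that
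\begin{equation}
\label{EqnTwoBounds}
\|e\|_2\le C\min\big\{\sqrt\alpha,\ \alpha\sqrt q+\sqrt\beta\big\}.
\end{equation}
The first bound is contained in~\eqref{EqnBasic}. When $\log n\le q$, the second follows from~\eqref{EqnCorrect} with $k=1$, because
\[
\zeta^2\eta\sqrt p\le C\left(\alpha^2\sqrt p+\alpha\sqrt q\cdot\sqrt{p/n}\right)\le C(\alpha^2q+\beta).
\]

Suppose instead that $\log n>q$. Let $v$ be a unit vector supported on one block. Rounding $2\sqrt\ell\,v$ to an integer vector moves it by at most $\sqrt\ell/2$, so some $a\in\cA$ supported on that block has $a^Tv\ge3/5$. By~\eqref{EqnBasic}, the restriction of $e$ to each block has norm at most $4\eta$. There are at most $2p/\ell$ blocks, so
\[
\|e\|_2^2\le C\,\frac p\ell\left(\alpha^2+\frac qn\right).
\]
We have $\ell\ge\sqrt p$, so $p/\ell\le q$. We also have $\ell\ge q$ or $\ell=p$, so $pq/(\ell n)\le\beta$. This proves~\eqref{EqnTwoBounds}.

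If $\epsilon\le\beta$, the first bound in~\eqref{EqnTwoBounds} is at most $C\sqrt\beta$. Otherwise $\alpha\le2\epsilon$, and the right-hand side of~\eqref{EqnTwoBounds} is at most $C(\min\{\sqrt\epsilon,\epsilon\sqrt q\}+\sqrt\beta)$. Since $\sqrt q\le p^{1/4}+\sqrt{\log(1/\delta)}$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{ThmAdv}}

By Proposition~\ref{PropDirectional}(b), Theorems~\ref{ThmNewton} and~\ref{ThmCorrect} apply with probability at least $1-\delta$. Inequality~\eqref{EqnBasic} bounds the error by $C(\sqrt\epsilon+\sqrt\beta)$. Each of $\xi$, $\eta$, and $\zeta^2$ is at most $C(\epsilon+\sqrt\beta)$, so~\eqref{EqnCorrect} bounds it by $C(p/k)^{1/4}(\epsilon+\sqrt\beta)$. The running time follows from Remark~\ref{RemComputation} and $|\cA_k|\le(2n)^k$. \qed

%%%%%

\section{Proofs of the Lower Bounds}
\label{AppLower}

In this appendix, constants depend only on $J$.

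\subsection{Proof of Theorem~\ref{ThmLower}}

\paragraph{Construction.} The Gram matrix of $1,t,\dots,t^J$ on $[-1,1]$ is invertible. Hence, for any numbers $b_0,\dots,b_J$, there is a unique polynomial $\pi$ of degree at most $J$ with $\int_{-1}^1\pi(t)t^j\,dt=b_j$ for all $j\le J$, and $\sup_{[-1,1]}|\pi|\le C\max_j|b_j|$.

Let $Z\sim N(0,1)$, with density $\varphi$, and let $U$ be uniform on $[-\tau,\tau]$. Choose $\pi_0$ with
\[
\int_{-1}^1\pi_0(t)t^j\,dt=\frac\epsilon{1-\epsilon}\big(\E Z^j-\E U^j\big),\qquad0\le j\le J .
\]
This polynomial has integral zero, and it is even by uniqueness. For small $c$, we have $\sup_{[-1,1]}|\pi_0|\le C\epsilon\tau^J\le\varphi(1)/2$. Thus $\varphi_1:=\varphi+\pi_01_{[-1,1]}$ is an even density between $\varphi/2$ and $3\varphi/2$. Put $\Delta:=c\epsilon\tau$, and choose $\pi_1$ with
\[
\frac12\int_{-1}^1\pi_1(t)t^j\,dt=-\frac{1-\epsilon}{\epsilon\tau^j}\int\tanh(\Delta t/2)\,t^j\varphi_1(t)\,dt,\qquad0\le j\le J .
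\]
The right-hand side vanishes for $j=0$, and is at most $C\Delta/(\epsilon\tau)$ in absolute value for $j\ge1$. Hence $|\pi_1|\le1$ on $[-1,1]$ for small $c$.

Write $t:=v^Tx$ and $\bar y:=2y-1\in\{\pm1\}$. Under both $P^v$ and $Q^v$, let the component of $x$ orthogonal to $v$ be standard Gaussian and independent of $(t,\bar y)$. Under $P^v$, let $t$ have density $\varphi_1$, with $\E[\bar y\mid t]=\tanh(\Delta t/2)$. Under $Q^v$, let $t$ be distributed as $U$, with $\E[\bar y\mid t]=\pi_1(t/\tau)$. Then $P^v$ is a logistic model with parameter $\Delta v$. Since $\Delta\le1$, comparison with the Gaussian density verifies Assumption~\ref{AssGLM}. This proves (a).

\paragraph{Hermite coefficients.} Let $h_j$ be the orthonormal Hermite polynomials. Under the mixture $(1-\epsilon)P^v+\epsilon Q^v$, define
\[
\gamma_j:=\big(\E h_j(t)\big)^2+\big(\E[\bar yh_j(t)]\big)^2 .
\]
By construction, $\E t^j=\E Z^j$ and $\E[\bar yt^j]=0$ for $0\le j\le J$. Hence $\gamma_0=1$ and $\gamma_1=\dots=\gamma_J=0$. The formula $h_j(t)=\E(t+\mathrm iZ)^j/\sqrt{j!}$ shows that, for $j\ge1$ and $B\ge1$,
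\[
\sup_{|t|\le B}|h_j(t)|\le\frac{(B+\sqrt j)^j}{\sqrt{j!}}\le(4B)^j .
\]
For $j>J$, it follows that
\begin{align*}
|\E h_j(t)|&\le C\epsilon\tau^J4^j+\epsilon(4\tau)^j\le C\epsilon(4\tau)^j,\\
|\E[\bar yh_j(t)]|&\le\tfrac34\Delta\,\E|Zh_j(Z)|+\epsilon(4\tau)^j\le C\epsilon(4\tau)^j .
\end{align*}
Thus $\gamma_j\le C\epsilon^2(16\tau^2)^j$.

\paragraph{The advantage.} For a multi-index $I$, let $h_I(x):=\prod_{l=1}^ph_{I_l}(x_l)$. The functions $h_I(x)\bar y^\iota$, with $\iota\in\{0,1\}$, form an orthonormal basis for one observation under $\mprob_0$. Under the mixture, we have
\[
\E\big[e^{u^Tx-\|u\|_2^2/2}\mid t,\bar y\big]=e^{t\,u^Tv-(u^Tv)^2/2}.
\]
Comparing coefficients of $u^I$ gives $\E[h_I(x)\mid t,\bar y]=\sqrt{|I|!/I!}\;v^Ih_{|I|}(t)$. Writing $\E^v$ for expectation under the mixture with direction $v$, the multinomial theorem gives
\[
\sum_{|I|=j}\ \sum_{\iota\in\{0,1\}}\E^v[h_I(x)\bar y^\iota]\;\E^{v'}[h_I(x)\bar y^\iota]=\gamma_j(v^Tv')^j .
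\]
Every polynomial of degree at most $D$ in the sample lies in the span of those products of basis functions whose total degree in the covariates is at most $D$. By the Cauchy--Schwarz inequality, $1+\mathrm{Adv}_D^2$ is at most the sum of the squared $\mprob_1$-expectations of these products. For independent uniform $v,v'\in\{\pm p^{-1/2}\}^p$, this reads
\[
1+\mathrm{Adv}_D^2\le\sum_{j_1+\dots+j_n\le D}\gamma_{j_1}\cdots\gamma_{j_n}\,\E(v^Tv')^{j_1+\dots+j_n}.
\]
Since $v^Tv'$ is an average of $p$ independent signs, we have $0\le\E(v^Tv')^j\le(j/p)^{j/2}\le(D/p)^{j/2}$ for $1\le j\le D$. Therefore
\[
1+\mathrm{Adv}_D^2\le\Big(\sum_{j\ge0}\gamma_j(D/p)^{j/2}\Big)^n\le\Big(1+C\epsilon^2\sum_{j>J}\kappa^j\Big)^n\le\exp\big(Cn\epsilon^2\kappa^{J+1}\big),
\]
which proves (b). \qed

\subsection{Proof of Corollary~\ref{CorLower}}

Choose $a'>a$ and $s'>s$ with $\gamma:=(1-s')/2-2a'>0$, and then $J$ with $\gamma(J+1)>2b$. Apply Theorem~\ref{ThmLower} with
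\[
\tau=p^{a'},\qquad\epsilon=c\tau^{-J},\qquad n=\lceil p^{2b}/\epsilon^2\rceil .
\]
Then $\kappa\le16p^{-\gamma}$, so $n\epsilon^2\kappa^{J+1}\to0$. This proves (b).

The null distribution is itself a Huber contamination, with $Q=P$. The parameter has norm $0$ under $\mprob_0$ and norm $\Delta=c\epsilon p^{a'}$ under $\mprob_1$. The assumed estimation error is $O(\epsilon p^a+\epsilon)=o(\Delta)$. For large $p$, the test which rejects when $\|\thetahat\|_2>\Delta/2$ is therefore correct with probability at least $0.9$ under each hypothesis. This proves (a). \qed

%%%%%

\end{document}
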